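# Non-Convex ρ-POMDPs have Worst-Case Memory Exponent n/2 − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In a given Partially Observable Markov Decision Process (POMDP), a fixed amount of memory suffices to lose at most $\epsilon$ per step, however long the horizon. The same holds in a $\rho$-POMDP whose belief-dependent reward is convex. We show that every non-convex criterion breaks this property, and we determine by how much. Let $H=1/(1-\gamma)$ be the effective horizon, and let $n\ge2$ bound the number of states compatible with an observation. In every fixed $\rho$-POMDP with a continuous reward, controllers with $O(H^{n/2-1})$ nodes are $\epsilon$-optimal. For every continuous non-convex criterion on a variable with $k$ values, and every $n\ge2k$, this exponent cannot be lowered, even for randomized controllers with a clock. Convexity is therefore the exact condition for bounded memory. Among computable criteria, it is also the exact condition for computing lower bounds that converge to the long-run value.

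## 1 Introduction

Off-line POMDP solvers return a finite object, such as a set of $\alpha$-vectors or a finite-state controller. In a $\rho$-POMDP the reward is a function of the belief, and the same solvers apply when this function is convex [Araya-López et al., 2010]. Fehr et al. [2018] observed that natural criteria, such as privacy or certainty thresholds, are not convex. They proposed Lipschitz continuity as a substitute and derived an $\epsilon$-optimal solver from it. Their bounds deteriorate with the horizon, so it remained unclear whether the substitute is adequate for long-running tasks such as monitoring.

The regularity of the value does not settle this question, because normalized values are Lipschitz uniformly in the horizon (Lemma 1). We study the size of solutions instead. In any POMDP, a single finite controller is $\epsilon$-optimal for all long horizons [Chatterjee et al., 2022]. For general $\rho$-POMDPs we prove three results.

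1. In every fixed model, $O(H^{n/2-1})$ nodes suffice (Theorem 1). No mixing or observability assumption is needed. For comparison, a net of the simplex at precision $\epsilon/H$ has on the order of $H^{n-1}$ points.
2. For every non-convex criterion, this exponent is optimal once $n$ is at least twice the number of values of the variable concerned (Theorem 2 and Corollary 1). For any smaller exponent, there is one fixed model in which the optimum stays positive and controllers of that size asymptotically earn nothing.
3. For every non-convex criterion, no algorithm produces lower bounds converging to the long-run value (Theorem 3).

Both memory bounds come from one phenomenon. In a stationary regime, either the belief forgets its past, or some set of states keeps a constant probability in $(0,1)$. We call the latter a *secret*. Forgetting permits bounded memory. A secret removes one of the $n-1$ dimensions of the belief, but preserving it can require tracking the other $n-2$ to precision $H^{-1/2}$.

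Sections 2 and 3 give related work and background. Section 4 establishes the upper bound and Section 5 the negative results. Proofs omitted from the main text are in Appendix A.

## 2 Related Work

Piecewise linear convex rewards reduce to ordinary POMDPs through prediction actions [Spaan et al., 2015, Satsangi et al., 2018]. Non-convex rewards have been handled with Lipschitz bounds [Fehr et al., 2018] and with tree search [Thomas et al., 2020]. These works do not determine how large a solution must be.

Long-run values of POMDPs exist [Rosenberg et al., 2002, Venel and Ziliotto, 2016], but cannot be approximated to a prescribed accuracy [Madani et al., 2003]. The closest result to ours is the finite-memory theorem of Chatterjee et al. [2022], which implies that these values can be approached from below. The convex halves of our statements follow from that theorem, and Proposition 3 borrows its idea of restarting a policy according to a support. Our use of invariant measures and superharmonic functions follows Renault and Venel [2017].

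Finite memory has also been studied under forgetting assumptions [Platzman, 1977, Kara and Yüksel, 2022]. For state-based rewards, Kutay et al. [2026] bound the loss of small controllers from below by Fano's inequality, and from above under a stability condition. With such rewards, the memory that a fixed model needs remains bounded as $\gamma\to1$.

Kaijser [1975] showed that beliefs need not forget, and Chigansky and van Handel [2010] characterized when they do in uncontrolled irreducible models. We use the standard backward-kernel method of filter stability [e.g., Baxendale et al., 2004]. Our constructions use two devices from probabilistic automata: storing digits in a probability [Rabin, 1963], and encoding Diophantine equations [e.g., Bell, 2019].

## 3 Background

**Notations:** Beliefs are row vectors in the simplex $\Delta$, and $\|\cdot\|$ is the $L_1$ norm. We write $b(C)=\sum_{s\in C}b(s)$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats.

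### 3.1 ρ-POMDPs

A model is a tuple $\langle\mathcal S,\mathcal A,\mathcal Z,P,\rho,b_0\rangle$ with finite sets of states, actions and observations. The entry $P_{a,z}(s,s')$ is the probability of observing $z$ and reaching $s'$ after playing $a$ in $s$. The Bayes update is $b^{a,z}=bP_{a,z}/\|bP_{a,z}\|$. The reward $\rho:\Delta\times\mathcal A\to\mathbb R$ is always assumed continuous.

A policy $\pi$ draws the action $A_t$ given the history $h_t=(A_0,Z_0,\dots,A_{t-1},Z_{t-1})$. Let $B_t$ be the posterior of the state $S_t$ given $h_t$. Values are normalized per step:
$$v^\pi_\gamma(b)=(1-\gamma)\,\mathbb E^\pi_b\sum_{t\ge0}\gamma^t\rho(B_t,A_t),\qquad v^*_\gamma=\max_\pi v^\pi_\gamma,\qquad H=\frac1{1-\gamma}.$$
For $f:\Delta\to\mathbb R$, put $\mathcal Tf(b,a)=\sum_z\|bP_{a,z}\|f(b^{a,z})$. This function is continuous when $f$ is.

The **width** of a model is the largest number of nonzero columns in any $P_{a,z}$. It is at most $|\mathcal S|$, and it bounds the size of the support of $B_t$ for $t\ge1$.

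A **criterion** is a continuous function $\varphi$ of distributions on a finite set $\mathcal X$. In a **$\varphi$-model**, each state carries a value $X\in\mathcal X$, and
$$\rho(b,a)=\varphi(b_X)+\sum_sb(s)r(s,a),$$
where $b_X$ is the law of $X$ under $b$ and $r$ is an ordinary reward. The monitoring and grid examples of Fehr et al. [2018] have this form.

### 3.2 Controllers

A controller has finitely many nodes, one of them initial. It draws its action given its node, and draws its next node given the node, action and observation. It has a **clock** if these laws may depend on $t$.

The reward always uses the exact belief $B_t$, which is that of an observer who records all actions and observations. Given the history, the nodes visited are independent of the states. Conditioning on them therefore does not change $B_t$.

Let $N(\epsilon,\gamma)$ be the least number of nodes of a controller without a clock whose value at $b_0$ is at least $v_\gamma^*(b_0)-\epsilon$. Truncating an optimal policy to a finite tree shows that $N(\epsilon,\cdot)$ is bounded on $[0,\gamma_0]$ for every $\gamma_0<1$. The **memory exponent** of a model is
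$$\sup_{\epsilon>0}\ \limsup_{\gamma\to1}\ \frac{\log N(\epsilon,\gamma)}{\log H}.$$

### 3.3 Lipschitz and Convex Rewards

The following fact is essentially due to Renault and Venel [2017].

**Lemma 1.** *Let each $\rho(\cdot,a)$ be $\lambda$-Lipschitz, and put $\Lambda=\|\rho\|_\infty+2\lambda$. Then $\bar\rho(y,a)=\|y\|\rho(y/\|y\|,a)$, with $\bar\rho(0,a)=0$, is $\Lambda$-Lipschitz on nonnegative vectors. Every $v_\gamma^\pi$ is $\Lambda$-Lipschitz on $\Delta$.*

We also use the following published result.

**Finite-memory theorem** [Chatterjee et al., 2022; see Venel and Ziliotto, 2016, for the identification of the limit]. *In a finite POMDP with state-based rewards, $\lim_{\gamma\to1}v^*_\gamma(b_0)$ exists. For every $\epsilon>0$, some deterministic finite controller has expected long-run average reward within $\epsilon$ of this limit.*

**Proposition 1 (Convex rewards).** *If each $\rho(\cdot,a)$ is convex, then $\sup_\gamma N(\epsilon,\gamma)<\infty$ for every $\epsilon>0$.*

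## 4 Upper-Bounding the Memory

This section first classifies stationary regimes, then builds controllers for each class, and finally passes to an arbitrary initial belief.

### 4.1 Stationary Regimes

A probability measure $\nu$ on $\Delta\times\mathcal A$ is **invariant** if $\int f(b)\,d\nu=\int\mathcal Tf\,d\nu$ for all continuous $f$. Write $\nu=\mu(db)\pi(a|b)$ and $g(\nu)=\int\rho\,d\nu$. Drawing $B_0\sim\mu$, $S_0\sim B_0$ and $A_t\sim\pi(\cdot|B_t)$ makes $(B_t,A_t,Z_t)$ a stationary Markov chain. We call $\nu$ **ergodic** if this chain is ergodic.

The invariant measures form a weakly compact convex set. Its extreme points are ergodic, since a nontrivial decomposition of the chain's stationary law into stationary laws also decomposes $\nu$.

For $u\le t$, let $P_{u:t}=P_{A_u,Z_u}\cdots P_{A_{t-1},Z_{t-1}}$. Define the backward kernel
$$R_{u,t}(s',s)=\frac{B_u(s)P_{u:t}(s,s')}{(B_uP_{u:t})(s')},\qquad s'\in\operatorname{supp}B_t,\quad s\in\operatorname{supp}B_u .$$
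It is a stochastic matrix, and $R_{0,t}=R_{u,t}R_{0,u}$.

Let $\delta(R)$ be Dobrushin's coefficient, the largest total variation distance between two rows of $R$. It is submultiplicative, and it is less than $1$ when $R$ has a positive column. It also satisfies $\operatorname{osc}(Rf)\le\delta(R)\operatorname{osc}(f)$, where $\operatorname{osc}f=\max f-\min f$.

We say that $\nu$

- **forgets** if $\delta(R_{0,t})\to0$ almost surely;
- **keeps a secret** if there is a constant $p\in(0,1)$ such that, for $\mu$-almost every $b$, some $C\subseteq\mathcal S$ has $b(C)=p$.

**Proposition 2 (Classification).** *Every ergodic invariant measure forgets or keeps a secret.*

In the next two statements $\rho$ is Lipschitz, and $v_\gamma^q$ is the value of the controller started at node $q$.

**Proposition 3 (Forgetting).** *Let $\nu$ be ergodic and forget, and let $\eta>0$. There are a finite controller and initial nodes $q(b)$ such that $\liminf_{\gamma\to1}v_\gamma^{q(b)}(b)\ge g(\nu)-\eta$ for $\mu$-almost every $b$.*

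**Proposition 4 (Secrets).** *Let $\nu$ keep a secret in a model of width at most $n$, and let $\eta>0$. There is $K$ such that, for every $\gamma$, some controller with at most $KH^{n/2-1}$ nodes and some measurable choice $q(b)$ satisfy $\int v_\gamma^{q(b)}(b)\,d\mu\ge g(\nu)-\eta$.*

### 4.2 Arbitrary Initial Beliefs

**Theorem 1 (Upper bound).** *Consider any $\rho$-POMDP with a continuous reward and width at most $n$, where $n\ge2$. For every $\epsilon>0$ there is $K$ such that*
$$N(\epsilon,\gamma)\le K\,H^{n/2-1}\qquad\text{for all }\gamma\in[0,1).$$

**Proof.** By uniform approximation we may assume that $\rho$ is Lipschitz. Put $\theta=n/2-1$, and suppose that $N(\epsilon,\gamma_i)/H_i^\theta\to\infty$ along some sequence. Then $\gamma_i\to1$.

*A limit function.* For an integer $K\ge1$, let $w_{K,i}(b)$ be the supremum of the $\gamma_i$-values at $b$ of controllers with at most $KH_i^\theta$ nodes. These functions are uniformly bounded and $\Lambda$-Lipschitz by Lemma 1. By Arzelà–Ascoli and a diagonal argument, we pass to a subsequence on which $w_{K,i}\to w_K$ uniformly for every $K$. The increasing limit $w=\sup_Kw_K$ is Lipschitz.

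A controller can play $a$ once and then enter a separate controller for each observation. Hence
$$w_{K|\mathcal Z|+1,i}(b)\ge(1-\gamma_i)\rho(b,a)+\gamma_i\mathcal Tw_{K,i}(b,a).$$
In the limit, $w(b)\ge\mathcal Tw(b,a)$ for all $b$ and $a$.

*A limit measure.* Let $\nu_i=(1-\gamma_i)\sum_t\gamma_i^t\operatorname{Law}(B_t,A_t)$ under a $\gamma_i$-optimal policy started at $b_0$. Then $g(\nu_i)=v^*_{\gamma_i}(b_0)$, and for continuous $f$,
$$\int f\,d\nu_i=(1-\gamma_i)f(b_0)+\gamma_i\int\mathcal Tf\,d\nu_i.\tag{1}$$
On a further subsequence, $\nu_i$ converges weakly to some $\nu$, which is invariant by (1).

Taking $f=w$ in (1) and using $\mathcal Tw\le w$ gives $\int w\,d\nu_i\le w(b_0)$. Our supposition gives $w_{K,i}(b_0)\le g(\nu_i)-\epsilon$ for each $K$ and all large $i$. Therefore
$$\int w\,d\nu\le w(b_0)\le g(\nu)-\epsilon .$$

*The contradiction.* The continuous affine functional $\nu'\mapsto\int(\rho-w)\,d\nu'$ attains its maximum over invariant measures at an extreme point. So some ergodic $\nu'$ has $\int w\,d\nu'\le g(\nu')-\epsilon$. By Proposition 2, either Proposition 3 or Proposition 4 applies to $\nu'$. Each gives $\int w\,d\nu'\ge g(\nu')-\eta$ for every $\eta>0$, a contradiction. $\square$

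In particular, models of width two have bounded memory for every continuous reward. Taking $\theta=0$ in the proof gives the same conclusion whenever all ergodic invariant measures forget.

## 5 Lower-Bounding the Memory

This section turns an arbitrary non-convex criterion into a reward for keeping a secret. It then makes the secret expensive to keep.

### 5.1 From Non-Convexity to Secrecy

Let $\varphi$ be non-convex. There are distributions $\xi_0,\xi_1$ on $\mathcal X$ and $p_0\in(0,1)$ such that the function
$$\psi(p)=\varphi\big((1-p)\xi_0+p\xi_1\big)-(1-p)\varphi(\xi_0)-p\,\varphi(\xi_1)$$
satisfies $G:=\psi(p_0)>0$. By continuity, $\xi_0,\xi_1,p_0$ can be taken rational. Note that $\psi(0)=\psi(1)=0$.

Both of our models contain a hidden bit $J$ that never changes, with prior $\Pr(J=1)=p_0$. They run in rounds of three phases, and every observation reveals the phase of the new state.

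- **Pay.** On entry, a hidden $X$ is drawn from $\xi_J$. After each step the phase ends with probability $\tau\in(0,1)$. The ordinary reward is $r=-\varphi(\xi_J)$.
- **Load.** The model emits observations independent of $J$ and updates hidden registers.
- **Answer.** The agent acts on the registers and receives blank observations until it plays *send*. A bit $U$ is then observed, the registers are discarded, and a new round begins.

Actions matter only in the answer phase. Outside the pay phase, $X$ has a fixed value and $r$ cancels the resulting constant $\varphi(b_X)$. The total reward is therefore $\psi(p)$ in the pay phase, where $p$ is the posterior probability of $J=1$, and zero elsewhere.

This posterior changes only when $U$ is observed. At a send, write $\alpha_j=\Pr(U=1\mid J=j,\text{history})$. Let $t_k$ be the starting time of round $k\ge0$, and let $\Phi_k=\sqrt{p(1-p)}$ at that time. If round $k$ never starts, put $t_k=\infty$ and $\Phi_k=0$.

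**Lemma 2.**

*(a) Given the history and nodes up to the send of round $k$, the expectation of $\Phi_{k+1}$ is at most $\Phi_k\big(1-(\alpha_1-\alpha_0)^2/4\big)$.*

*(b) For every $\eta>0$ there is $C_\eta$ such that every policy satisfies*
$$v^\pi_\gamma(b_0)\le\eta+\frac{C_\eta}{\tau H}\sum_k\mathbb E[\gamma^{t_k}\Phi_k].$$

*(c) Suppose a policy restarts in each round, always achieves $\alpha_0=\alpha_1$, and spends on average $\bar\ell<\infty$ steps per round outside the pay phase. Then its value tends to $G/(1+\tau\bar\ell)$ as $\gamma\to1$.*

### 5.2 The Optimal Exponent

**Theorem 2 (Lower bound).** *Let $\varphi$ be non-convex, $n\ge2|\mathcal X|$ and $0\le\theta<n/2-1$. There is a $\varphi$-model of width $n$, with $n+2|\mathcal X|+4$ states, such that*
$$\liminf_{\gamma\to1}v^*_\gamma(b_0)>0\qquad\text{and}\qquad\limsup_{\gamma\to1}v_\gamma^{\pi_\gamma}(b_0)\le0$$
*for every family of controllers $\pi_\gamma$ with $O(H^\theta)$ nodes, even with a clock.*

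**Proof.** Put $d=n-2$. Choose an integer $m\ge2$ with $\theta(2+\log_m2)<d$. The actions are the digits $0,\dots,m-1$ and *send*.

*Load phase.* The state is $(J,Y)$, with $Y=0$ on entry. If $J=0$, then $Y$ stays $0$. If $J=1$, then $Y$ ranges over $\{0,\dots,d\}$. At each step, one of the following happens, with probability $1/2$ each.

- A uniform vector $c\in\{0,\dots,m-1\}^d$ is observed. If $J=1$, then $Y$ is kept with probability $1/m$, set to $i\ge1$ with probability $c_i/(dm)$, and set to $0$ otherwise.
- A uniform query $i\in\{1,\dots,d\}$ is observed. The answer phase begins in state $(J,U)$, with $U=\mathbf 1\{Y=i\}$.

Put $x_i=d\Pr(Y=i\mid J=1,\text{history})$. Each vector $c$ performs the update $x\leftarrow(x+c)/m$. After $\ell$ vectors, $x$ is uniform on the grid $m^{-\ell}\{0,\dots,m^\ell-1\}^d$. Exactly $\ell$ vectors precede the query with probability $2^{-\ell-1}$.

*Answer phase.* If $J=1$, digit actions leave $U$ unchanged. If $J=0$, the digit $c$ keeps $U$ with probability $1/m$, sets it to $1$ with probability $c/(dm)$, and sets it to $0$ otherwise. Thus
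$$\alpha_1=x_i/d,\qquad\alpha_0=u/d,$$
where $u$ starts at $0$ and the digit $c$ performs $u\leftarrow(u+c)/m$.

The three phases have $2|\mathcal X|$, $n$ and $4$ states. Non-convexity forces $|\mathcal X|\ge2$, so the width is $n$.

*Unlimited memory.* Replaying the $i$-th digits of the loaded vectors in order, and then sending, gives $u=x_i$. This takes $\mathbb E[2\ell+2]=4$ steps outside the pay phase. By Lemma 2(c), $\liminf v_\gamma^*(b_0)\ge G/(1+4\tau)>0$.

*Limited memory.* Take a controller with $M$ nodes and a clock. Let $\ell$ be the least integer with $m^{\ell d}\ge2M$. Condition on the history and nodes up to $t_k<\infty$, on the length of the pay phase, and on exactly $\ell$ vectors being loaded. Let $Q$ be the node reached just after the last vector. Let $u$ denote its value at the send, with $u=0$ if no send occurs.

The query $i$ is independent of $(x,Q)$, and all later observations before the send are blank. So $u$ is independent of $x$ given $(Q,i)$. Writing $\bar u_{q,i}=\mathbb E[u\mid Q=q,i]$, Jensen's inequality gives
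$$\mathbb E(x_i-u)^2\ge\frac1d\,\mathbb E\|x-\bar u_Q\|_2^2 .$$
An open ball of radius $m^{-\ell}/2$ contains at most one grid point. There are at most $M$ centres $\bar u_q$ and at least $2M$ grid points. The right side is therefore at least $m^{-2\ell}/(8d)$.

Now apply Lemma 2(a), whose bound also holds when there is no send, since then $\Phi_{k+1}=0$. Weighting by the probability $2^{-\ell-1}$ gives
$$\mathbb E\Phi_{k+1}\le(1-\kappa)\,\mathbb E\Phi_k,\qquad\kappa=\frac{(2m^2)^{-\ell}}{64d^3}.$$
Since $m^\ell\le m(2M)^{1/d}$, we have $1/\kappa=O\big(M^{(2+\log_m2)/d}\big)$. This is $o(H)$ when $M=O(H^\theta)$. Lemma 2(b) then yields
$$v_\gamma^{\pi_\gamma}(b_0)\le\eta+\frac{C_\eta}{\tau\kappa H}\longrightarrow\eta ,$$
and $\eta>0$ is arbitrary. $\square$

For example, let $\varphi$ be the entropy of a bit, let $\xi_0,\xi_1$ be the two point masses, and let $p_0=1/2$. Then $r=0$. For small $\tau$, the optimal policy preserves almost one full bit of uncertainty on average, while the controllers of Theorem 2 preserve none in the limit.

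Proposition 1 and Theorems 1 and 2 give the main result.

**Corollary 1 (Dichotomy).** *Let $\varphi$ be a continuous criterion on $\mathcal X$, and let $n\ge2|\mathcal X|$.*

- *If $\varphi$ is convex, then $\sup_\gamma N(\epsilon,\gamma)<\infty$ for every $\varphi$-model and every $\epsilon>0$.*
- *If $\varphi$ is not convex, then the supremum of the memory exponents of $\varphi$-models of width at most $n$ is exactly $n/2-1$.*

### 5.3 Converging Lower Bounds

Put $v_\infty=\liminf_{\gamma\to1}v_\gamma^*(b_0)$. A *lower-bounding algorithm* for $\varphi$ takes a $\varphi$-model with rational $P$, $r$ and $b_0$. It outputs a nondecreasing sequence of rationals converging to $v_\infty$.

**Theorem 3.** *If $\varphi$ is not convex, it has no lower-bounding algorithm. If $\varphi$ is convex and computable, it has one.*

The proof (Appendix A.6) builds a model in which the secret can be kept in every round exactly when a given Diophantine equation has no solution.

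## 6 Discussion

Lipschitz continuity gives non-convex $\rho$-POMDPs values as regular, in the Lipschitz sense, as those of POMDPs. It does not give them solutions of comparable size. Any solver that returns a policy graph, or any other finite-state controller, is subject to Theorem 2. This is compatible with the guarantees of Fehr et al. [2018], which concern a fixed $\gamma$.

The lower bound also applies to zero-sum partially observable stochastic games, which motivated that work. Take $\varphi(p)=\min(p,1-p)$. This is the error probability of an opponent who sees all actions and observations and guesses $X$, with payoffs unobserved. The same growth of memory is therefore necessary even when observations are public and the opponent cannot influence the state.

Several questions remain open. For binary criteria, width three is the only case we do not settle, and its exponent lies in $[0,1/2]$. We do not know whether a single model attains the supremum in Corollary 1. Finally, Theorem 1 uses randomized controllers, and its proof gives no bound on the constant $K$.

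## A Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** For nonzero $y,y'\ge0$, the triangle inequality gives
$$\|y\|\cdot\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le2\|y-y'\|,$$
as in Fehr et al. [2018, Lemma 1]. The claim on $\bar\rho$ follows.

Let $P_h$ be the matrix product along a history $h$ of length $t$. Let $\pi(h,a)$ be the product of the probabilities that $\pi$ gives to the actions in $(h,a)$. Then
$$\mathbb E_b^\pi\rho(B_t,A_t)=\sum_{h,a}\pi(h,a)\,\bar\rho(bP_h,a).$$
For every $y\ge0$ we have $\sum_{h,a}\pi(h,a)\|yP_h\|=\|y\|$. Taking $y=|b-b'|$ shows that the expectation above is $\Lambda$-Lipschitz in $b$. Averaging over $t$ finishes the proof. $\square$

**Proof of Proposition 1.** Choose finitely many linear minorants $\alpha_{a,i}$ of each $\rho(\cdot,a)$ whose maximum is within $\epsilon/3$ of it. Form the POMDP with actions $(a,i)$, dynamics $P_{a,z}$ and rewards $\alpha_{a,i}(s)$. Its optimal value is at least $v_\gamma^*(b_0)-\epsilon/3$.

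Apply the finite-memory theorem with accuracy $\epsilon/3$. The resulting controller induces a finite Markov chain, so its discounted value converges to its long-run average. Dropping the index $i$ gives a controller for the original model with at least the same value, because $\alpha_{a,i}\cdot B_t\le\rho(B_t,a)$. This controller is $\epsilon$-optimal for all $\gamma$ close to $1$. Truncation handles the remaining $\gamma$. $\square$

### A.2 Proof of Proposition 2 (classification)

Let $\mathcal G_t=\sigma(B_0,h_t)$, so that $B_t$ is the law of $S_t$ given $\mathcal G_t$. For each state $s$, put
$$C_t^s=\{s':B_0(s)P_{0:t}(s,s')>0\},\qquad M^s_t=B_t(C_t^s).$$
Almost surely, $S_t\in C_t^s$ implies $S_{t+1}\in C^s_{t+1}$. So $M_t^s=\Pr(S_t\in C_t^s\mid\mathcal G_t)$ is a bounded submartingale, and it converges to some $M^s_\infty$.

By ergodicity, almost surely every $b$ in the topological support of $\mu$ is a limit point of $(B_t)$. For each such $b$, take a subsequence along which $B_t\to b$ and $C_t^s$ equals a fixed set $C$. Then $b(C)=M^s_\infty$. Thus, if $M^s_\infty\in(0,1)$ with positive probability, any one such trajectory supplies a constant $p$ for which $\nu$ keeps a secret.

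Otherwise, every $M^s_\infty$ lies in $\{0,1\}$ almost surely. The sets $C_t^s$ have union $\operatorname{supp}B_t$, so $\sum_sM_t^s\ge1$. Hence $\max_sM_t^s\to1$ almost surely.

The smallest positive entry of $B_t$ has a law on $(0,1]$ that does not depend on $t$. It therefore exceeds $1-\max_sM_t^s$ with probability tending to $1$. On that event, $C_t^s=\operatorname{supp}B_t$ for some $s$, which means that column $s$ of $R_{0,t}$ is positive.

So there are $T$ and $\eta>0$ with $\Pr(\delta(R_{0,T})\le1-\eta)>0$. By ergodicity, almost surely $\delta(R_{u,u+T})\le1-\eta$ on infinitely many disjoint intervals $[u,u+T]$. Submultiplicativity gives $\delta(R_{0,t})\to0$. $\square$

### A.3 Proof of Proposition 3 (forgetting)

Let $\mathcal U$ be the family of sets $E$ with $\mu\{b:\operatorname{supp}b=E\}>0$. For $\mu$-almost every $b$, the following hold almost surely given $B_0=b$:

- $\delta(R_{0,t})\to0$;
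- $\frac1T\sum_{t<T}\rho(B_t,A_t)\to g(\nu)$;
- $\operatorname{supp}B_t\in\mathcal U$ for all $t$.

Choose one such belief $b_E$ with support $E$ for each $E\in\mathcal U$. Let $1/c$ be the smallest positive entry among these finitely many beliefs. Let $\pi_E$ be the policy that computes nominal beliefs $B_t$ from $b_E$ and draws $A_t\sim\pi(\cdot|B_t)$.

Run $\pi_E$ from any true belief $b'$ supported in $E$, and let $B'_t$ be the true posterior. Put $f=b'/b_E$, so that $0\le f\le c$ on $E$. By the definition of $R_{0,t}$,
$$(b'P_{0:t})(s')=(b_EP_{0:t})(s')\,(R_{0,t}f)(s').$$
The likelihood ratio of $h_t$ under $b'$ relative to $b_E$ is therefore
$$L_t=\sum_{s'}B_t(s')(R_{0,t}f)(s')\le c,$$
and $L_tB'_t(s')=B_t(s')(R_{0,t}f)(s')$. It follows that
$$\mathbb E_{b'}\|B_t'-B_t\|=\mathbb E_{b_E}\sum_{s'}B_t(s')\,\big|(R_{0,t}f)(s')-L_t\big|\le c\,\mathbb E_{b_E}\delta(R_{0,t})\to0 .$$
Since $L_T\le c$, also $\mathbb E_{b'}\big|\frac1T\sum_{t<T}\rho(B_t,A_t)-g(\nu)\big|\to0$. Both limits are uniform in $b'$ and $E$. As $\rho$ is Lipschitz, one block length $T$ satisfies
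$$\mathbb E_{b'}^{\pi_E}\ \frac1T\sum_{t<T}\rho(B'_t,A_t)\ge g(\nu)-\eta\tag{2}$$
for all $E\in\mathcal U$ and all $b'$ supported in $E$.

The controller stores $E$ and the history of the current block. It plays $\pi_E$ for $T$ steps, replaces $E$ by the support of the nominal belief $B_T$, and repeats. The new set belongs to $\mathcal U$ and contains the support of the true belief, so (2) applies to every block.

Started from $b$ with $E=\operatorname{supp}b\in\mathcal U$, this controller has expected Cesàro averages whose lower limit is at least $g(\nu)-\eta$. The lower limit of the discounted averages is at least as large. $\square$

### A.4 Proof of Proposition 4 (secrets)

The proof uses two lemmas. The first converts a quantizer of beliefs into a controller.

**Lemma 3.** *Let $\nu$ be invariant and $B\sim\mu$. Let $Q=q(B)$ take finitely many values, and put $\beta_Q=\mathbb E[B\mid Q]$ and $D=\mathbb E\,\mathrm{KL}(B\,\|\,\beta_Q)$. Some controller whose nodes are the values of $Q$ satisfies, for all $\gamma$,*
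$$\int v_\gamma^{q(b)}(b)\,d\mu\ge g(\nu)-4\Lambda\sqrt{2HD}.$$

**Proof.** Draw $(B,A)\sim\nu$, then $S\sim B$, then $(Z,S')$ from the dynamics. Put $B'=B^{A,Z}$ and $Q'=q(B')$. Given $(B,A,Z)$, the law of $S'$ is $B'$. By invariance, $(S',B')$ has the same law as $(S,B)$. Also $D=I(S;B\mid Q)$.

The controller draws its action from $\operatorname{Law}(A\mid Q)$ and its next node from $\operatorname{Law}(Q'\mid Q,A,Z)$, arbitrarily where these are undefined. Let $\mathbb P$ be the law of its run when $(S_0,Q_0)$ is distributed as $(S,Q)$.

We compare $\mathbb P$ with an auxiliary Markov law $\tilde{\mathbb P}$ having the same initial distribution. Under $\tilde{\mathbb P}$, each step is drawn from $\operatorname{Law}(A,Z,S',Q'\mid S,Q)$. Then $(S_t,Q_t)$ is stationary, and $S_t$ has law $\beta_{Q_t}$ given $Q_t$.

*The two laws are close.* Both use the true dynamics to draw $(Z,S')$. The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is thus, per step,
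$$I(S;A\mid Q)+I(Q';S,S'\mid Q,A,Z).$$
Since $Q'$ is a function of $(B,A,Z)$, the second term is at most
$$I(B;S,Z,S'\mid Q,A)=I(B;S\mid Q,A).$$
The sum is therefore at most $I(S;A,B\mid Q)=D$. Over $t$ steps, the relative entropy is at most $tD$.

*The node nearly determines the belief.* Let $F_t=(h_t,Q_0,\dots,Q_t)$ and $W_t=(Q_t,A_t,Z_t)$. Under $\tilde{\mathbb P}$, put $I_t=I(S_t;F_t\mid Q_t)$. Then $I_0=0$, and the chain rule gives
$$I_{t+1}=I(S_{t+1};W_t\mid Q_{t+1})+I(S_{t+1};F_t\mid W_t,Q_{t+1}).$$
The first term equals $I(S';Q,A,Z\mid Q')$, which is at most $I(S';B,A,Z\mid Q')=D$. The second is at most $I(A_t,Z_t,Q_{t+1},S_{t+1};F_t\mid Q_t)$. This is at most $I_t$ by the Markov property and data processing. Hence $I_t\le tD$.

*Rewards.* For a value $f$ of $F_t$ with last node $q_t$, put $y_f(s)=\mathbb P(F_t=f,S_t=s)$. Pinsker's inequality, applied to each of the two preceding bounds, gives
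$$\sum_f\big\|y_f-\tilde{\mathbb P}(F_t=f)\,\beta_{q_t}\big\|\le2\sqrt{2tD}.$$
Under $\mathbb P$, the exact posterior from the prior $\beta_{Q_0}$ is $y_f/\|y_f\|$. By Lemma 1, the expected reward at time $t$ is
$$\sum_{f,a}\Pr(A=a\mid Q=q_t)\,\bar\rho(y_f,a)\ \ge\ \mathbb E\rho(\beta_Q,A)-2\Lambda\sqrt{2tD}.$$
Jensen's inequality gives $(1-\gamma)\sum_t\gamma^t\sqrt t\le\sqrt H$. Therefore
$$\mathbb E\,v_\gamma^Q(\beta_Q)\ge\mathbb E\rho(\beta_Q,A)-2\Lambda\sqrt{2HD}.$$
Finally, $\mathbb E\|B-\beta_Q\|\le\sqrt{2D}$. Replacing $\beta_Q$ by $B$ changes each side by at most $\Lambda\sqrt{2D}$, and $H\ge1$. $\square$

The second lemma is the standard square-root grid.

**Lemma 4.** *For integers $k,m\ge1$, there are $O_k(m^{k-1})$ distributions $\beta$ on $k$ points such that every distribution $b$ has $\mathrm{KL}(b\,\|\,\beta)\le4k/m^2$ for one of them.*

**Proof.** Put $u_s=\lceil m\sqrt{b_s}\rceil$, $y_s=(u_s/m)^2$ and $\beta=y/\|y\|$. The integer vectors $u$ satisfy $m\le\|u\|_2\le m+\sqrt k$, so a volume comparison bounds their number by $O_k(m^{k-1})$. Using $\log x\le x-1$ and summing over the support of $b$,
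$$\mathrm{KL}(b\,\|\,\beta)\le\sum_s\Big(b_s\log\frac{b_s}{y_s}-b_s+y_s\Big)\le\sum_s\frac{(y_s-b_s)^2}{y_s}\le4\sum_s(\sqrt{y_s}-\sqrt{b_s})^2\le\frac{4k}{m^2}.\qquad\square$$

**Proof of Proposition 4.** By invariance, $\mu$-almost every $b$ has a support of size at most $n$. Since $\nu$ keeps a secret, $b=pb^1+(1-p)b^2$ for a fixed $p$, where the distributions $b^1,b^2$ have disjoint supports of sizes $k_1+k_2\le n$.

Let $q(b)$ record these two supports and the grid points $\beta^1,\beta^2$ that Lemma 4 assigns to $b^1,b^2$. This quantizer takes $O(m^{n-2})$ values. Since the supports are disjoint,
$$\mathrm{KL}\big(b\,\|\,p\beta^1+(1-p)\beta^2\big)=p\,\mathrm{KL}(b^1\|\beta^1)+(1-p)\,\mathrm{KL}(b^2\|\beta^2)\le\frac{4n}{m^2}.$$
Conditional means minimize expected relative entropy within each cell, so $D\le4n/m^2$. Take $m=\lceil c\sqrt H\rceil$, with $c$ large enough that $4\Lambda\sqrt{8n}/c\le\eta$. Lemma 3 then gives the required controller, with $O(H^{n/2-1})$ nodes. $\square$

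### A.5 Proof of Lemma 2 (rounds)

(a) By Bayes' rule, observing $U$ multiplies the expectation of $\sqrt{p(1-p)}$ by
$$\sqrt{\alpha_0\alpha_1}+\sqrt{(1-\alpha_0)(1-\alpha_1)}=1-\tfrac12(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2-\tfrac12(\sqrt{1-\alpha_1}-\sqrt{1-\alpha_0})^2.$$
Each of the two squares is at least $(\alpha_1-\alpha_0)^2/4$.

(b) The function $\psi$ is continuous and vanishes at $0$ and $1$. So $\psi(p)\le\eta+C_\eta\sqrt{p(1-p)}$ for some $C_\eta$. Given the past, the pay phase of round $k$ has expected length $1/\tau$, and each of its steps has discount factor at most $\gamma^{t_k}$. Summing over $k$ gives the bound.

(c) The posterior of $J$ stays at $p_0$, and the lengths and rewards of the rounds are independent and identically distributed. The renewal-reward theorem gives the long-run average $G/(1+\tau\bar\ell)$. The discounted averages have the same limit. $\square$

### A.6 Proof of Theorem 3 (lower-bounding algorithms)

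**Convex case.** Since $\varphi$ is computable on a compact simplex, we can enumerate the rational linear functions that lie strictly below it. Their finite maxima approximate $\varphi$ uniformly.

For each finite family of such functions, form the POMDP from the proof of Proposition 1. For each deterministic finite controller, compute the rational long-run average of the induced Markov chain. All these numbers are at most $v_\infty$, and their supremum is $v_\infty$ by the finite-memory theorem. Output their running maximum.

**Non-convex case.** It is undecidable whether an integer polynomial $F(x_1,\dots,x_d)$ has a root in $\mathbb N^d$ [Matiyasevich, 1993]. Given $F$, expand
$$f(x_0,\dots,x_d):=F(x_1,\dots,x_d)^2-1-x_0=\sum_{j\in\{0,\dots,e\}^{d+1}}f_j\prod_{i=0}^d\binom{x_i}{j_i},$$
where $e=\deg f$ and the $f_j$ are integers. Put $f_*=\max_j|f_j|\ge1$.

We use the rounds of Section 5.1. The hidden registers are counters $Y_0,\dots,Y_d\in\{0,\dots,e+1\}$, which start each round at zero. A *tick* of $i$ increments $Y_i$ with probability $1/2$, saturating at $e+1$.

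- In the load phase, the model treats $i=1,\dots,d$ in turn. At each step it either ticks $i$ or moves on, with probability $1/2$ each, and this choice is observed.
- In the answer phase, the agent either ticks $0$ or sends.
- At a send, $U=1$ has probability $\frac12$ if $J=0$, and $\frac12+f_Y/(2f_*)$ if $J=1$. Here $f_Y=0$ when a counter is saturated.

Suppose each $i$ has been ticked $x_i$ times, and put $|x|=\sum_ix_i$. For unsaturated $j$, we have $\Pr(Y=j)=2^{-|x|}\prod_i\binom{x_i}{j_i}$. Consequently
$$\alpha_1-\alpha_0=\frac{2^{-|x|}f(x)}{2f_*}.\tag{3}$$
The loaded values $x_1,\dots,x_d$ are independent geometric variables. Hence $\bar\ell=2d+\mathbb E[F^2]$ is a computable rational. Set $\tau=1/\bar\ell$.

*If $F$ has no root*, the agent ticks $0$ exactly $F^2-1\ge0$ times and then sends. By (3) and Lemma 2(c), $v_\infty\ge G/2$.

*If $F$ has a root $x^*$*, each round loads it with a fixed probability $\sigma>0$, independently of the past. Fix any policy and an integer $m\ge1$. Call a round *short* if it loads $x^*$ and sends after fewer than $m$ ticks of $0$.

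In a short round, $|f(x)|=1+x_0\ge1$. By (3), $(\alpha_1-\alpha_0)^2/4\ge\kappa_m$ for some $\kappa_m>0$ that does not depend on the policy. Telescoping Lemma 2(a) gives
$$\sum_k\mathbb E\big[\Phi_k\mathbf 1\{\text{round }k\text{ is short}\}\big]\le\frac1{\kappa_m}.$$
Every other round that loads $x^*$ lasts at least $m$ steps, so the starting times of those rounds are at least $m$ apart. Hence
$$\sigma\sum_k\mathbb E[\gamma^{t_k}\Phi_k]\le\frac1{\kappa_m}+\frac1{1-\gamma^m}.$$
Lemma 2(b) gives $\limsup_{\gamma\to1}v_\gamma^*(b_0)\le\eta+C_\eta/(\tau\sigma m)$. Letting $m\to\infty$ and then $\eta\to0$ shows that $v_\infty\le0$.

The reward $r$ takes at most three values, none of which depends on $F$. Round them down, once and for all, to rationals within $G/4$. The resulting rational $\varphi$-model is computable from $F$. It has $v_\infty\ge G/4$ if $F$ has no root, and $v_\infty\le0$ otherwise.

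A lower-bounding algorithm would therefore output a positive number exactly when $F$ has no root. Running it in parallel with a search for roots would decide Hilbert's tenth problem, which is impossible. $\square$
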